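# Fifth-Order Error of the Replica Symmetric Solution for Minimal Investment Risk with Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the purchasing and selling costs of each asset coincide, the minimal investment risk with cost is given by a replica symmetric formula. This work asks how far replica symmetry survives when every selling cost exceeds the purchasing cost by an amount of order $\lambda$, so that the cost is concave. We consider independent Gaussian returns, bounded asset parameters and a period ratio $\alpha>1$, and let the number of assets tend to infinity before $\lambda\to0$. We prove that the replica symmetric value is exact through fourth order in $\lambda$ and too low at fifth order. The coefficient of $\lambda^5$ is given by a Parisi-type problem on the real line. The proof shows that the assets with almost zero position form a Sherrington–Kirkpatrick model.

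**Keywords:** mean-variance model, investment risk with cost, replica symmetry breaking, Sherrington–Kirkpatrick model, Wishart matrix

## 1. Introduction

The mean-variance model of Markowitz [1] becomes a quenched disordered system when its covariance matrix is estimated from a sample. Shinzato [2] added a linear cost to this model and computed the minimal investment risk with cost under the replica symmetric (RS) ansatz. He motivated the calculation by the resemblance of the Hamiltonian to that of the Sherrington–Kirkpatrick (SK) model. As an extension, he proposed a cost with slope $c_i$ on long positions and $c_i'$ on short positions.

The two signs of $c_i-c_i'$ lead to different problems. For $c_i\ge c_i'$ the cost is convex. Kondor *et al.* [3] analyzed such an asymmetric $\ell_1$ cost by replicas, and Thrampoulidis *et al.* [4] gave a Gaussian comparison method for justifying RS formulas in convex problems. For $c_i<c_i'$ the cost is concave. This happens when a rebate is paid on traded volume, or when a gross exposure requirement is imposed by a Lagrange multiplier. Galluccio *et al.* [5] observed that a margin constraint produces an Ising spin glass with inverse covariance couplings, and they counted its metastable states.

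Much is known about related spin glasses. De Almeida and Thouless [6] found that the RS solution of the SK model is unstable at low temperature in every field. Parisi and Toulouse [7] proposed an approximation to the resulting phase, and Lopatto [8] proved that its Parisi measure is supported on an interval. For orthogonally invariant couplings, Fan *et al.* [9] proved an RS formula under a high-temperature condition, and a variational formula at all temperatures appears in [10]. Chen *et al.* [11] obtained a variational formula for non-convex vector spin glasses. To our knowledge, these works do not determine the size of the RS error in a ground state near a convex model.

The model of [2] lies on the boundary between the convex and concave cases. We therefore ask how fast the RS value fails on the concave side, and whether the resemblance to the SK model then becomes exact. For independent Gaussian returns, bounded parameters, $\alpha>1$ and differences $c_i'-c_i$ all of order $\lambda$, we prove that the large-$N$ error is asymptotic to a positive multiple of $\lambda^5$. We identify the multiple through an SK model on the assets with almost zero position. When $c_i'-c_i$ is proportional to volatility, the multiple is an absolute constant times an explicit factor.

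Section 2 describes the model, and Section 3 rewrites it as a spin system. Section 4 gives the RS value and the main theorem, which is proved in Section 5. Section 6 concludes. The appendices contain random matrix estimates, bounds on the coefficient, and an application to gross exposure.

## 2. Model Setting

There are $N$ assets and $p$ periods, with $p/N\to\alpha>1$. The centered returns $X_{il}\sim\mathcal N(0,v_i)$ are independent. For a cost tolerance $\eta>0$, the investment risk with cost is

$$\mathcal H(w)=\frac1{2N}\sum_{l=1}^p\Big(\sum_i w_iX_{il}\Big)^2+\eta\sum_i\big(c_i\max(w_i,0)-c_i'\max(-w_i,0)\big).$$

The budget constraint is $\sum_iw_i=N$. Write

$$a_i=v_i^{-1/2},\qquad \eta a_ic_i=b_i-\lambda\theta_i,\qquad \eta a_ic_i'=b_i+\lambda\theta_i .$$

We assume that the triples $(a_i,b_i,\theta_i)$ are deterministic, do not depend on $\lambda$, and lie in a fixed compact subset of $(0,\infty)\times\mathbb R\times(0,\infty)$. Their empirical law is assumed to converge to the law of a triple $(a,b,\theta)$, with average $\langle\cdot\rangle$.

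Put $u_i=w_i/a_i$, $G_{li}=a_iX_{il}/\sqrt N$ and $J=G^{\rm T}G$. The entries of $G$ are independent $\mathcal N(0,1/N)$. The minimal investment risk with cost per asset is

$$\varepsilon_N(\lambda)=\frac1N\min_{a\cdot u=N}\Big\{\frac12u^{\rm T}Ju+b\cdot u-\lambda\sum_i\theta_i|u_i|\Big\}.$$

For random variables $V_N(\lambda)$, we write $V_N(\lambda)\simeq f(\lambda)$ if there is a deterministic $\iota(\lambda)$, tending to $0$ as $\lambda\downarrow0$, such that

$$\lim_{N\to\infty}P\big(|V_N(\lambda)-f(\lambda)|\le\iota(\lambda)\lambda^5\big)=1$$

for every sufficiently small fixed $\lambda>0$.

## 3. Lagrange Multiplier Method

For $s\in\mathbb R^N$, let

$$\mathcal E(s)=\min_{a\cdot u=N}\Big\{\frac12u^{\rm T}Ju+(b-\lambda s)\cdot u\Big\}.$$

This is the linear-cost problem of [2], and

$$N\varepsilon_N(\lambda)=\min_{s_i=\pm\theta_i}\mathcal E(s).$$

The minimizer $u^s$ is characterized by the budget and by the condition that $Ju^s+b-\lambda s$ is a multiple of $a$. Eliminating the multiplier gives, for any $m\in\mathbb R^N$,

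$$\mathcal E(s)=\mathcal E(m)-\lambda u^m\cdot(s-m)-\frac{\lambda^2}2(s-m)^{\rm T}K(s-m),\tag{1}$$

where

$$K=J^{-1}-\frac{J^{-1}aa^{\rm T}J^{-1}}{a^{\rm T}J^{-1}a}.$$

The matrix $K$ is the inverse of the compression of $J$ to $a^\perp$, extended by zero. Equation (1) is a spin representation of the kind found in [5]. Its field $u^m$ depends on its couplings $K$, and the proof must remove this dependence.

## 4. Replica Analysis

Let $Z$ be standard Gaussian and independent of $(a,b,\theta)$, and set $Y=ka-b+\sigma Z$. At zero temperature, the RS calculation of [2, 3] extremizes

$$\frac{\alpha q}{2(1+\chi)}+\frac{\sigma^2\chi-Aq}2+k+E\min_u\Big\{\frac A2u^2-Yu-\lambda\theta|u|\Big\}.$$

Eliminating $q$ and $\chi$ leaves the following function, which we take as the definition of the RS functional:

$$\mathcal F_\lambda(A,\sigma,k)=k+\frac{(\alpha-A)\sigma^2}{2A}-\frac{E(|Y|+\lambda\theta)^2}{2A}.\tag{2}$$

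With $U=(Y+\lambda\theta\,{\rm sgn}\,Y)/A$, its stationarity equations are

$$E[ZU]=\frac{(\alpha-A)\sigma}A,\qquad E[U^2]=\frac{\alpha\sigma^2}{A^2},\qquad E[aU]=1.\tag{3}$$

At $\lambda=0$ they give

$$A_0=\alpha-1,\qquad k_0=\frac{\alpha-1+\langle ab\rangle}{\langle a^2\rangle},\qquad \sigma_0^2=\frac{\langle(k_0a-b)^2\rangle}{\alpha-1}>0 .$$

The Hessian determinant there is $\sigma_0^2\langle a^2\rangle/A_0^3\neq0$. Hence this stationary point continues uniquely and analytically to small $\lambda$. Its value is denoted by $\varepsilon^{\rm RS}(\lambda)$. In particular,

$$\varepsilon^{\rm RS}(0)=\frac{(\alpha-1+\langle ab\rangle)^2}{2(\alpha-1)\langle a^2\rangle}-\frac{\langle b^2\rangle}{2(\alpha-1)},$$

which is the formula of [2].

The correction depends on the density of assets at $Y=0$. Define a finite measure $\nu$ and its moments by

$$\int f\,d\nu=\Big\langle f(\theta)\,\frac{e^{-(k_0a-b)^2/2\sigma_0^2}}{\sqrt{2\pi}\,\sigma_0}\Big\rangle,\qquad \nu_j=\int\theta^j\,d\nu .$$

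Let $\Gamma$ be the set of nonnegative, nonincreasing step functions on $[0,\infty)$ with finitely many steps and bounded support. For $\gamma\in\Gamma$, let $\Psi_\gamma(\tau,x;\theta)$ solve

$$\partial_\tau\Psi=\frac12\partial_x^2\Psi-\frac{\gamma(\tau)}2\big(\theta^2-(\partial_x\Psi)^2\big),\qquad \Psi(0,x;\theta)=\theta|x|.\tag{4}$$

The Cole–Hopf transformation solves (4) on each step. It shows that the flow preserves order and that $\Psi_\gamma$ is even, convex and $\theta$-Lipschitz in $x$. Since $\pm\theta x$ solve the equation,

$$\theta|x|\le\Psi_\gamma\le\Psi_0=\theta E|x+\sqrt\tau Z|.$$

Define

$$M_\gamma(\tau)=\iint(\Psi_0-\Psi_\gamma)(\tau,x;\theta)\,dx\,\nu(d\theta),$$

$$\kappa(\nu)=\sup_{\gamma\in\Gamma}\Big\{M_\gamma(\infty)-\frac12\int_0^\infty\tau\gamma(\tau)\,d\tau\Big\}.\tag{5}$$

Here $M_\gamma$ is constant beyond the support of $\gamma$.

For $\gamma_\ell(\tau)=\ell^{-1}\gamma(\tau/\ell^2)$ we have $\Psi_{\gamma_\ell}(\tau,x)=\ell\Psi_\gamma(\tau/\ell^2,x/\ell)$. Consequently, for $c,\ell>0$,

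$$\sup_{\gamma\in\Gamma}\Big\{cM_\gamma(\infty)-\frac1{2\ell}\int\tau\gamma\,d\tau\Big\}=c^3\ell^2\kappa(\nu).\tag{6}$$

**Theorem.** *Under the assumptions of Section 2,*

$$\varepsilon_N(\lambda)\simeq\varepsilon^{\rm RS}(\lambda)+\frac{\kappa(\nu)}{(\alpha-1)^3}\,\lambda^5,\tag{7}$$

*and*

$$\frac3{\pi^2}\,\frac{\nu_1^4}{\nu_{-1}}\le\kappa(\nu)\le\frac49\,\nu_1^2\nu_3 .\tag{8}$$

We make three comments before the proof. First, the RS value is strictly too low for every sufficiently small $\lambda>0$, although its Taylor coefficients through order four are correct.

Next, suppose that $\theta_i=1$, so that $c_i'-c_i$ is proportional to volatility. Then (6) gives $\kappa(\nu)=\kappa_*\nu_0^3$, where $\kappa_*\in[3/\pi^2,4/9]$ is an absolute constant. For identical assets of unit variance, the correction in (7) is

$$\kappa_*\,\frac{e^{-3(\alpha-1)/2}}{(2\pi)^{3/2}(\alpha-1)^{9/2}}\,\lambda^5 .$$

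Finally, the exponent has a heuristic explanation. Changing the signs of a fraction $z$ of the assets moves the other positions by about $\lambda\sqrt z$. Self-consistency gives $z\asymp\lambda^2$, and the energy at stake is $\lambda z^2\asymp\lambda^5$.

## 5. Reduction to the SK Model

This section proves (7). The bounds (8) are proved in Appendix B. Set

$$\delta=\lambda^{15/8},\qquad t=\lambda^{3/2},\qquad \beta=\frac\lambda{\sqrt{\alpha-1}},\qquad \psi(z)=\sqrt{z\log(e/z)} .$$

Then $\lambda^2\ll\delta\ll t$ and $\lambda\psi(\delta)\ll\delta$.

Throughout, $\lambda$ is small and $N$ is large depending on $\lambda$. Constants $c,C>0$, and those in $O(\cdot)$, depend on neither. A subscript $\lambda$ allows dependence on $\lambda$. Terms $o(N)$ refer to $N\to\infty$ at fixed $\lambda$. A GOE matrix has off-diagonal variance $1/N$ and diagonal variance $2/N$, whatever its size.

### 5.1 Reference portfolio

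Let $g$ be the continuous odd function that equals $0$ on $[0,\delta]$, is linear on $[\delta,2\delta]$, and equals $1$ on $[2\delta,\infty)$. From now on,

$$U=(Y+\lambda\theta g(Y))/A,$$

and $(A,\sigma,k)$ solves (3) with this $U$.

To see that a solution exists, note that $U$ has changed by $O(\lambda)$, and only on $\{|Y|\le2\delta\}$. Differentiating the Gaussian density shows that (3) has changed by $O(\lambda\delta)$ in $C^1$. The inverse function theorem gives a solution within $O(\lambda\delta)$ of the stationary point of (2). Therefore

$$\mathcal F_\lambda(A,\sigma,k)=\varepsilon^{\rm RS}(\lambda)+O(\lambda^2\delta^2)=\varepsilon^{\rm RS}(\lambda)+o(\lambda^5).\tag{9}$$

On $\{|Y|\le t\}$, the law of $(\theta,Y)$ has density $1+O(\lambda)$ with respect to $\nu(d\theta)\,dy$. Gaussian integration by parts in (3) gives

$$A=\alpha-1-\lambda E[\theta g'(Y)]=\alpha-1-2\lambda\nu_1+O(\lambda^2).\tag{10}$$

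For $y\in\mathbb R^N$, put

$$h=ka-b,\qquad m(y)_i=\theta_ig(y_i),\qquad u(y)=\frac{y+\lambda m(y)}A,$$

$$F(y)=Ju(y)-h-\lambda m(y).$$

The equation $F(y)=0$ is the Lagrange condition of Section 3 with $s=m(y)$. It is an equation of Thouless–Anderson–Palmer (TAP) type. Almost everywhere, the Jacobian of $F$ is $(J+B)D$, where

$$D={\rm diag}\Big(\frac{1+\lambda\theta_i\mathbf 1_{i\in R}/\delta}A\Big),\qquad B=D^{-1}-AI,\tag{11}$$

and $R=\{i:\delta<|y_i|<2\delta\}$.

Fix $C_0$ with $P(|Y|\le2\delta)\le C_0\delta/2$, and let $\Theta=\alpha\log(\alpha/A)-\alpha+A$.

**Lemma 1.** *There is an event $\mathcal G$, with probability tending to one, on which the following hold.*

1. *The spectrum of $J$ lies in $[c,C]$.*
2. *For $z\in[\delta,1]$, all principal submatrices of $AJ^{-1}-I$ and $AK-I$ of size at most $zN$ have norm at most $C\psi(z)$.*
3. *For every set $R$ with $|R|\le C_0\delta N$, the matrices (11) satisfy $|\det((J+B)D)|\le e^{N\Theta+o(N)}$.*

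The proof is in Appendix A.

### 5.2 Conditioning on the reference portfolio

We now show that a solution of the TAP equation may be treated as given in advance. Constructing TAP solutions by iteration is due to Bolthausen [12]. First-moment calculations for TAP equations appear in [13], and Huang [14] combined the two ideas to pass to a planted model. We follow that strategy.

Let $\mathcal Y_r$ be the set of $y$ for which the empirical law of $(a_i,b_i,\theta_i,y_i)$ is within distance $r$ of the law of $(a,b,\theta,Y)$ in the Wasserstein metric $W_2$. Let $\mathbb B$ be the unit ball of $\mathbb R^N$.

**Lemma 2.** *There is a sequence $r_N\to0$ such that $\mathcal Y=\mathcal Y_{r_N}$ satisfies $F(\mathcal Y)\supset\mathbb B$ with probability tending to one.*

*Proof.* By a diagonal argument, it suffices to treat each fixed $r\le\delta^{3/2}$. Start from $y^0=h+\sigma\zeta$, with $\zeta$ an independent standard Gaussian vector, and from $e^{-1}=0$. Iterate

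$$e^j=\frac A\alpha Gu(y^j)+\frac{\alpha-A}\alpha e^{j-1},\qquad y^{j+1}=h+Au(y^j)-G^{\rm T}e^j .$$

By (10), $E[\partial_YU]=(\alpha-A)/A$. Thus this is an approximate message passing iteration with Lipschitz nonlinearities, and state evolution [15, 16] applies.

For any fixed number of steps, state evolution says that the empirical laws of the iterates converge in $W_2$, in probability. The limits $Y^j-(ka-b)$ are jointly centered Gaussian and independent of $(a,b,\theta)$. The limits $\mathsf e^j$ of $e^j$ are also jointly centered Gaussian, and

$$E[(Y^{i+1}-ka+b)(Y^{j+1}-ka+b)]=\alpha E[\mathsf e^i\mathsf e^j]=\frac{A^2}\alpha E[U^iU^j].$$

Here $U^j$ is $U$ evaluated at $Y^j$. By (3), each $Y^j-(ka-b)$ has variance $\sigma^2$.

Expand $U$ in Hermite polynomials and use $1-\varrho^n\le n(1-\varrho)$ for $|\varrho|\le1$. This gives

$$E(Y^{j+1}-Y^j)^2\le\frac{E(1+\lambda\theta g'(Y))^2}\alpha\,E(Y^j-Y^{j-1})^2 .$$

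The factor is $(1+O(\lambda^2/\delta))/\alpha<1$. Moreover,

$$F(y^j)=y^j-y^{j+1}+\frac{\alpha-A}AG^{\rm T}(e^j-e^{j-1}).$$

So by taking $j$ large we can make $\|F(y^j)\|/\sqrt N$ smaller than any given constant, with $y^j\in\mathcal Y_{r/2}$, with probability tending to one.

For $\xi\in\mathbb B$, the equation $F(y)=\xi$ is the fixed point equation of

$$y\mapsto y-AJ^{-1}(F(y)-\xi)=AJ^{-1}(h+\xi)+\lambda(AJ^{-1}-I)m(y).$$

Iterate this map from $y^j$ on $\mathcal G$. If $y,y'$ are within $r\sqrt N$ of $y^j$, then $m(y)-m(y')$ has at most $C\delta N$ nonzero entries. Indeed, a nonzero entry requires $|y_i^j|\le3\delta$ or a displacement larger than $\delta$.

The map $m$ is $C/\delta$-Lipschitz. By Lemma 1(2), while the iterates remain in this ball, successive increments of $m$ shrink by a factor $C\lambda\psi(\delta)/\delta\le1/2$. The total displacement is therefore at most $C_\lambda\|F(y^j)-\xi\|$, which is below $r\sqrt N/2$ for large $j$. The iteration stays in the ball and converges to a solution in $\mathcal Y_r$. ∎

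**Lemma 3.** *Let $\mathcal B_N$ be events determined by $J$. Suppose that*

$$P(\mathcal B_N\cap\mathcal G\mid F(y)=\xi)\le e^{-c_\lambda N}$$

*for all $y\in\mathcal Y$, $\xi\in\mathbb B$ and large $N$. Then $P(\mathcal B_N)\to0$.*

*Proof.* Write $u=u(y)$ and $\omega=h+\lambda m(y)+\xi$, so that the condition reads $Ju=\omega$. Since $\omega=Au-(y-h)+\xi$, equation (3) gives, uniformly in $y$ and $\xi$,

$$\frac{\|u\|^2}N\to\frac{\alpha\sigma^2}{A^2},\quad \frac{u\cdot\omega}N\to\sigma^2,\quad \frac{\|\omega\|^2}N\to\sigma^2(1-\alpha+2A),\quad \frac{a\cdot u}N\to1.\tag{12}$$

The variable $u^{\rm T}Ju/\|u\|^2$ has law $\chi_p^2/N$. Given this variable, the component of $Ju$ in $u^\perp$ is centered Gaussian with variance $u^{\rm T}Ju/N$ per coordinate. Put $\varsigma=A^2/\alpha$. The log-density of $Ju$ at $\omega$, divided by $N$, then tends to

$$\frac\alpha2\log\frac\varsigma\alpha-\frac{\varsigma-\alpha}2-\frac12\log(2\pi\sigma^2)-\frac{1-\alpha+2A-\varsigma}2=-\Theta-\frac12\log(2\pi e\sigma^2).$$

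The set $\mathcal Y$ lies in a ball of radius $(\sigma+o(1))\sqrt N$ about $h$. Its volume is thus at most $(2\pi e\sigma^2)^{N/2}e^{o(N)}$.

On $\mathcal G\cap\{F(\mathcal Y)\supset\mathbb B\}$, the area formula and Lemma 1(3) give

$${\rm vol}(\mathbb B)\le e^{N\Theta+o(N)}\int_{\mathcal Y}\mathbf 1\{F(y)\in\mathbb B\}\,dy .$$

Restrict to $\mathcal B_N$ and take expectations. The determinant, density and volume exponents cancel, leaving

$$P(\mathcal B_N\cap\mathcal G\cap\{F(\mathcal Y)\supset\mathbb B\})\le e^{-c_\lambda N+o(N)}.$$

Lemmas 1 and 2 finish the proof. ∎

### 5.3 Marginal assets

Fix $y\in\mathcal Y$ and $\xi\in\mathbb B$, condition on $F(y)=\xi$, and write $m=m(y)$ and $x=s-m$. All estimates below are uniform in $y$ and $\xi$. Equations (13) and (14) are deterministic statements on $\mathcal G$.

The vector $u$ solves the linear-cost problem with cost $b-\lambda m-\xi$ and budget $a\cdot u=N+o(N)$. By Lemma 1(1) and (12),

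$$\|u^m-u\|^2=o(N),\qquad \mathcal E(m)=N(k-\sigma^2/2)+o(N).$$

Substitute these into (1), and use $2m\cdot x=\|\theta\|^2-\|m\|^2-\|x\|^2$. Equations (2) and (3) give

$$\mathcal F_\lambda(A,\sigma,k)=k-\frac{\sigma^2}2-\frac1{2A}E\big[(|Y|+\lambda\theta)^2-(Y+\lambda\theta g(Y))^2\big].$$

We obtain, uniformly over $s_i=\pm\theta_i$,

$$\mathcal E(s)=N\mathcal F_\lambda(A,\sigma,k)-\frac\lambda AQ(s)+o(N),\tag{13}$$

where

$$Q(s)=\sum_i(y_is_i-\theta_i|y_i|)+\frac\lambda2x^{\rm T}(AK-I)x .$$

Let $s_i^0=\theta_i\,{\rm sgn}\,y_i$, with ${\rm sgn}\,0=1$. Call $i$ a *flip* if $s_i\ne s_i^0$. Each flip contributes $-2\theta_i|y_i|$ to the first sum. Define

$$S=\{i:|y_i|\le\delta\},\qquad T=\{i:|y_i|\le t\},\qquad S'=T\setminus S .$$

Let $\Sigma$ be the set of configurations with no flips outside $T$ and at most $\delta N$ flips in $S'$. We claim that

$$0\le\max Q-\max_\Sigma Q\le C\lambda^{17/4}\log(1/\lambda)\,N .\tag{14}$$

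Suppose first that $s$ has $zN\ge\delta N$ flips. Since $Y$ has bounded density, at least half of them have $|y_i|\ge cz$. The vector $x$ has at most $CzN$ nonzero entries, all bounded. Lemma 1(2) gives

$$Q(s)-Q(s^0)\le\big(-cz^2+C\lambda z\psi(z)\big)N<0.$$

Thus a maximizer has fewer than $\delta N$ flips.

Suppose that $z'N$ of these lie outside $T$. Undoing them lowers $Q$ by at most

$$\big(C\lambda\psi(\delta)\sqrt{\delta z'}-ctz'\big)N\le C\lambda^2\psi(\delta)^2\delta N/t.$$

This proves (14).

**Lemma 4.** *Under the conditional law, $J$ can be coupled with a GOE matrix $W$ indexed by $T$ so that, with probability at least $1-e^{-c_\lambda N}$,*

$$\big\|K_{TT}-(\alpha-1)^{-1}I-(\alpha-1)^{-3/2}W\big\|\le Ct,\qquad\|W\|\le C\sqrt t .$$

The proof is in Appendix A.

For $s\in\Sigma$, the vector $x$ is supported in $T$ and $\|x\|^2\le C\delta N$. Since $\lambda t\delta=\lambda^{35/8}$, Lemma 4 and (10) yield

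$$Q(s)=\widetilde Q(s)+O(\lambda^{35/8}N),\tag{15}$$

where

$$\widetilde Q(s)=\sum_{i\in T}(y_is_i-\theta_i|y_i|)-\beta^2\nu_1\|x\|^2+\frac\beta2x^{\rm T}Wx .$$

Because $m$ vanishes on $S$, we can write $x=(s_S,x')$, with $x'$ indexed by $S'$. Put

$$q=\frac1N\sum_{i\in S}\theta_i^2,\qquad \rho=\frac{\|x'\|}{\sqrt N}.$$

Let $x_0'$ and $\rho_0$ be the values when there are no flips in $S'$. Then $q\asymp\rho_0^2\asymp\delta$, and $\rho_0\le\rho\le C\sqrt\delta$ on $\Sigma$.

**Lemma 5.** *Let $\zeta$ be an independent standard Gaussian vector. Then*

$$\begin{aligned}E\max_\Sigma\widetilde Q={}&E\max_{s_S}\Big\{\frac\beta2s_S^{\rm T}W_{SS}s_S+(y_S+\beta\rho_0\zeta)\cdot s_S\Big\}\\&-\sum_{i\in S}\theta_i|y_i|-N\beta^2\nu_1(q+\rho_0^2)+O(\lambda^5N).\end{aligned}$$

*Proof.* For the lower bound, take $x'=x_0'$. The vector $W_{SS'}x_0'$ has the law of $\rho_0\zeta$, and the term containing $W_{S'S'}$ has mean zero.

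For the upper bound, take further independent standard Gaussian vectors $\zeta',\zeta''$, and compare

$$\mathcal X(s)=s_S^{\rm T}W_{SS'}x'+\tfrac12x'^{\rm T}W_{S'S'}x'$$

with

$$\mathcal X^*(s)=\rho\,\zeta\cdot s_S+(\sqrt q\,\zeta'+\rho\zeta'')\cdot x'.$$

For two configurations $s,\bar s$, let $R_1=s_S\cdot\bar s_S/N$ and $R_2=x'\cdot\bar x'/N$. The variance of the increment of $\mathcal X^*$ exceeds that of $\mathcal X$ by

$$N\Big[q(\rho-\bar\rho)^2+\tfrac12(\rho^2-\bar\rho^2)^2+2(q-R_1)(\rho\bar\rho-R_2)+(\rho\bar\rho-R_2)^2\Big]\ge0 .$$

By the Sudakov–Fernique inequality, replacing $\mathcal X$ by $\mathcal X^*$ in $\widetilde Q$ can only increase the expected maximum.

Let $\Phi$ be the set of flips in $S'$. Then $\rho-\rho_0\le C|\Phi|/(N\sqrt\delta)$. These flips change $\mathcal X^*$ by

$$(\rho-\rho_0)(\zeta\cdot s_S+\zeta''\cdot x_0')+(\sqrt q\,\zeta'+\rho\zeta'')\cdot(x'-x_0').$$

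We have $|\zeta\cdot s_S+\zeta''\cdot x_0'|\le C\delta N$ for all $s_S$, except on an exponentially unlikely event that contributes $o(N)$ to the expectation. The change is then at most $C\sqrt\delta\sum_{i\in\Phi}(1+|\zeta_i'|+|\zeta_i''|)$.

Each flip in $S'$ lowers the deterministic part of $\widetilde Q$ by at least $c\delta$. The total gain from these flips is therefore at most

$$\sum_{i\in S'}\big(C\beta\sqrt\delta\,(1+|\zeta_i'|+|\zeta_i''|)-c\delta\big)_+ .$$

Its mean is at most $CNe^{-c\delta/\beta^2}=O(\lambda^5N)$. ∎

### 5.4 Ground state of the marginal assets

The maximum in Lemma 5 is the ground state of an SK model whose fields are independent of its couplings. We use the Parisi formula in the following form.

Suppose that the measure giving mass $1/N$ to each pair $(\theta_i,f_i)$, $i\in S$, converges weakly and with first moments to a nonzero measure $\mu$. Put $\tau_*=\beta^2\int\theta^2d\mu$. Then

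$$\frac1NE\max_{s_i=\pm\theta_i}\Big\{\frac\beta2s^{\rm T}W_{SS}s+f\cdot s\Big\}\to\inf_\gamma\Big\{\int\Psi_\gamma(\tau_*,x;\theta)\,d\mu+\frac1{2\beta^2}\int\tau\gamma\,d\tau\Big\},\tag{16}$$

where $\gamma\in\Gamma$ is supported in $[0,\tau_*]$.

For finitely many types $(\theta,f)$, this follows from Panchenko's multi-species formula [17, Theorem 1], with the species-dependent fields allowed in Section 1 of that paper. The variance matrix is proportional to $(\theta_i^2\theta_j^2)$ and so is positive semidefinite. The variable $\tau$ equals $\tau_*$ minus $\beta^2$ times the overlap $s\cdot\bar s/N$. The zero-temperature limit is immediate, because replacing the free energy by the maximum, and $\log2\cosh$ by the absolute value, costs at most $\log2$ times the temperature (compare [18]).

General $\mu$ follows by approximation. The left side of (16) is continuous in the types because $E\|W\|$ is bounded. The right side is continuous by the scaling before (6), the identity $\Psi_\gamma(\cdot\,;\theta)=\theta\Psi_{\theta\gamma}(\cdot\,;1)$, and the monotonicity of $\Psi_\gamma$ in $\gamma$.

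Apply (16) with $f=y_S+\beta\rho_0\zeta$, and let $q,\rho_0$ now denote their limits. Then $\tau_*=\beta^2q$. Since $\beta\sqrt\delta/\delta=O(\lambda^{1/16})$, the density of $\mu$ with respect to $\nu(d\theta)\,dx$ is at most $1+C\lambda$ everywhere and at least $1-C\lambda$ for $|x|\le\delta/2$.

The identity $\int(E|x+\sqrt\tau Z|-|x|)\,dx=\tau$ gives

$$\int\Psi_0(\tau_*,x;\theta)\,d\mu-E\big[\theta|Y|\mathbf 1_{|Y|\le\delta}\big]=(1+O(\lambda))\,\beta^2\nu_1(q+\rho_0^2).$$

This cancels the term $-\beta^2\nu_1(q+\rho_0^2)$ from Lemma 5 up to $O(\lambda^3\delta)=o(\lambda^4)$. Hence, for large $N$,

$$\frac1NE\max_\Sigma\widetilde Q=-\sup_\gamma\Big\{\int(\Psi_0-\Psi_\gamma)(\tau_*,x;\theta)\,d\mu-\frac1{2\beta^2}\int\tau\gamma\,d\tau\Big\}+o(\lambda^4).$$

By (6), the supremum is at most $(1+C\lambda)^3\beta^4\kappa(\nu)$.

For the reverse bound, fix $\gamma\in\Gamma$ supported in $[0,\tau_0]$ and use $\gamma_{\beta^2}$. It is admissible because $\beta^4\tau_0\ll\tau_*$. At time $\beta^4\tau_0$, the function $\Psi_0-\Psi_{\gamma_{\beta^2}}$ has mass $\beta^4M_\gamma(\infty)$ and a fixed profile on the scale $\beta^2\ll\delta$. It then follows the heat equation for a time at most $\tau_*\ll\delta^2$.

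A fraction $1-o(1)$ of its mass therefore ends in $|x|\le\delta/2$. The expression in braces is at least

$$\beta^4\Big(M_\gamma(\infty)-\frac12\int\tau\gamma\,d\tau-o(1)\Big).$$

Since $\gamma$ was arbitrary,

$$\frac1NE\max_\Sigma\widetilde Q=-\beta^4\kappa(\nu)+o(\lambda^4).\tag{17}$$

By Gaussian concentration, $\max_\Sigma\widetilde Q$ is within $\lambda^5N$ of its mean with probability at least $1-e^{-c_\lambda N}$. Combine this with (9), (13), (14), (15) and (17). On $\mathcal G$, outside an event of conditional probability at most $e^{-c_\lambda N}$,

$$\varepsilon_N(\lambda)=\varepsilon^{\rm RS}(\lambda)+\frac\lambda A\beta^4\kappa(\nu)+o(\lambda^5).$$

The error bound is deterministic and does not depend on $y$ or $\xi$. Lemma 3 removes the conditioning. Since $\lambda\beta^4/A=(1+O(\lambda))\lambda^5/(\alpha-1)^3$, this proves (7). ∎

## 6. Conclusion

For independent Gaussian returns, bounded asset parameters and $\alpha>1$, we have determined the leading error of the RS solution when the linear cost of [2] acquires a small concave kink. The error is of fifth order. It comes from the assets with almost zero position, which form an SK model to the accuracy needed.

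Several questions remain. The constant $\kappa_*$ is characterized by (5) and lies between $0.303$ and $0.445$, but we have no closed form for it. The proof does not cover non-Gaussian returns, or markets in which $c_i-c_i'$ takes both signs. The corresponding correction to the investment concentration also remains to be found.

## Appendix A. Wishart Matrices

Write $\mathcal W(n,p')$ for the law of $H^{\rm T}H$, where $H$ is $p'\times n$ with independent $\mathcal N(0,1/N)$ entries. We use three standard facts [19, 20].

**(W1)** If $\mathsf J\sim\mathcal W(n',p')$ with $p'\ge n'$, and $V$ is a fixed $n'\times n$ isometry, then $(V^{\rm T}\mathsf J^{-1}V)^{-1}\sim\mathcal W(n,p'-n'+n)$.

**(W2)** For $p'\ge n$, all singular values of $H$ are within $\sqrt{n/N}+r$ of $\sqrt{p'/N}$ with probability at least $1-2e^{-Nr^2/2}$.

**(W3)** Given $Ju=\omega$, we have $J=\omega\omega^{\rm T}/(u\cdot\omega)+J'$, where $J'$ acts on $u^\perp$ with law $\mathcal W(N-1,p-1)$.

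*Proof of Lemma 1.* Part 1 is (W2). It implies part 2 when $z$ is bounded below.

For small $z$, apply (W1) to a coordinate subspace of dimension $n=\lceil zN\rceil$, and (W2) with $r=2\psi(n/N)$. There are at most $e^{N\psi(n/N)^2}$ such subspaces, and $A-(\alpha-1)=O(\lambda)=O(\psi(\delta))$. A union bound gives the claim for $J^{-1}$.

For $K$, apply the same argument to the compression of $J$ to $a^\perp$ and to the projected coordinate subspaces. Projection onto $a^\perp$ changes squared norms on these subspaces by a factor $1-O(z)$.

For part 3, fix $R$. The matrix $B$ is supported on $R$, and $0\le-B_{ii}\le A/(1+c\delta/\lambda)$. When parts 1 and 2 hold,

$$\big\||B|^{1/2}J^{-1}|B|^{1/2}\big\|\le\frac{1+C\psi(\delta)}{1+c\delta/\lambda}<1.$$

Hence $J+B\succeq\epsilon_0I$ for some $\epsilon_0=\epsilon_0(\lambda)>0$.

Put $\phi(x)=\log\max(|x|,\epsilon_0)$ and $\mathcal L={\rm Tr}\,\phi(J+B)$. The gradient of $\mathcal L$ in $G$ has squared norm $4\,{\rm Tr}[\phi'(J+B)^2J]$. This is at most $C_\lambda N$, because $J\preceq J+B+AI$. Thus $\mathcal L-E\mathcal L$ is sub-Gaussian with a constant independent of $N$ and $R$, as in [21].

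We always have $|\det(J+B)|\le e^{\mathcal L}$, and $\det(J+B)=e^{\mathcal L}$ when parts 1 and 2 hold. Cauchy–Schwarz on the complementary event gives, for large $N$,

$$E\det(J+B)\ge\tfrac12e^{E\mathcal L}.$$

A principal minor of $J$ of size $n$ has mean $p!/((p-n)!N^n)$. Expanding in principal minors gives

$$E\det(J+B)=\frac{p!}{N^p}\oint_{|z|=A}e^{Nz}\prod_i(z+B_{ii})\,\frac{dz}{2\pi{\rm i}\,z^{p+1}} .$$

For $z=Ae^{{\rm i}\vartheta}$,

$$D_{ii}^2|z+B_{ii}|^2=1+2A|B_{ii}|D_{ii}^2(1-\cos\vartheta).$$

Also $\sum_i|B_{ii}|D_{ii}^2\le C\lambda^2N/\delta\le N$. It follows that $|e^{Nz}|\prod_iD_{ii}|z+B_{ii}|\le e^{NA}$. Therefore

$$e^{E\mathcal L}\det D\le2\,p!\,(NA)^{-p}e^{NA}=e^{N\Theta+o(N)}.$$

Finally, $P(\mathcal L>E\mathcal L+N^{2/3})\le e^{-c_\lambda N^{4/3}}$. A union bound over at most $2^N$ sets $R$ completes the proof. ∎

*Proof of Lemma 4.* Let $n=|T|\asymp tN$. Each random estimate below fails with probability at most $e^{-c_\lambda N}$. By (W3) and direct multiplication,

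$$J^{-1}=\frac{uu^{\rm T}}{u\cdot\omega}+\Pi^{\rm T}J'^{-1}\Pi,\qquad \Pi=I-\frac{\omega u^{\rm T}}{u\cdot\omega}.$$

Here $\Pi$ maps into $u^\perp$, and $\|J'^{-1}\|\le C$ by (W2).

On $T$ we have $|u_i|\le C\lambda$. By (12), the restriction of $\Pi$ to $\mathbb R^T$ is within $C\lambda\sqrt t\le Ct$ of the inclusion map. Its polar part $V$ is an isometry into $u^\perp$, and

$$(J^{-1})_{TT}=V^{\rm T}J'^{-1}V+O(t)$$

in operator norm.

Next consider the budget term of $K$. By rotation invariance, $J'^{-1}\Pi a$ is a bounded multiple of $\Pi a$ plus a vector of norm $O(\sqrt N)$ with uniform direction in $\{u,\Pi a\}^\perp$. The entries of $\Pi a$ are bounded. Hence $V^{\rm T}$ maps both parts to vectors of norm $O(\sqrt n)$, and $\|(J^{-1}a)_T\|^2\le Cn$. Also,

$$a^{\rm T}J^{-1}a\ge\frac{(a\cdot u)^2}{u\cdot\omega}\ge cN.$$

By (W1), it follows that $K_{TT}=\mathsf J^{-1}+O(t)$, where $\mathsf J\sim\mathcal W(n,p')$ and $p'=p-N+n$.

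Put $r=n/p'$, and write the eigenvalues of $\mathsf J$ as $(p'/N)(1+r+\sqrt r\,x)$. In the variable $x\in[-2,2]$, the Marchenko–Pastur density is

$$\frac{\sqrt{4-x^2}}{2\pi(1+r+\sqrt r\,x)}.$$

This is the semicircle density times $1+O(\sqrt r)$. For the semicircle law, the smaller tail probability is bounded by a constant times the density. The quantiles of the two laws therefore differ uniformly by $O(\sqrt r)$.

For Wishart and GOE matrices, the empirical spectral laws and the extreme eigenvalues converge, with exponentially small probability of any fixed deviation [20, 21]. So all ordered eigenvalues are within $t$ of the corresponding limiting quantiles.

Both ensembles are orthogonally invariant. We may thus give $\mathsf J$ and $-W$ the same Haar eigenvectors, with their eigenvalues in the same order. Then $\|W\|\le C\sqrt t$ and

$$\mathsf J=(\alpha-1)I-\sqrt{\alpha-1}\,W+O(t).$$

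Inverting proves the lemma. ∎

## Appendix B. Bounds on the Coefficient

We prove (8). Put $H=\int(\Psi_\gamma-\theta|x|)\,dx$. Then

$$\int H\,d\nu=\nu_1\tau-M_\gamma(\tau).$$

For the lower bound, take $\gamma=\gamma_0\mathbf 1_{[0,\tau_0)}$. On this time interval, $\gamma_0^{-1}\log2\cosh(\gamma_0\theta x)$ is a stationary solution of the equation in (4), and it lies above $\theta|x|$. Hence $H\le\pi^2/(12\gamma_0^2\theta)$, and

$$\kappa(\nu)\ge\nu_1\tau_0-\frac{\pi^2\nu_{-1}}{12\gamma_0^2}-\frac{\gamma_0\tau_0^2}4 .$$

Choosing $\tau_0=2\nu_1/\gamma_0$ and $\gamma_0=\pi^2\nu_{-1}/(6\nu_1^2)$ gives the lower bound.

For the upper bound, take any $\gamma\in\Gamma$. On $x>0$, let $f=\partial_x\Psi_\gamma/\theta\in[0,1]$. Then $H=2\theta\int_0^\infty x(1-f)\,dx$. For every $z>0$,

$$1-f^2\le2zx(1-f)+(1-zx)_+^2 .$$

Integrating and optimizing over $z$ gives

$$\int\big(\theta^2-(\partial_x\Psi_\gamma)^2\big)dx\le\sqrt{16\theta^3H/3}.$$

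Let $\mathcal I(\tau)$ be the $\nu$-integral of the left side, and write $M=M_\gamma$. By Cauchy–Schwarz,

$$\mathcal I^2M\le\frac{16}3\nu_3(\nu_1\tau-M)M\le M_*\tau^2,\qquad M_*=\frac43\nu_1^2\nu_3 .$$

Duhamel's formula applied to (4) gives $M'=\gamma\mathcal I/2$. The expression in (5) is therefore

$$\int\Big(1-\frac\tau{\mathcal I}\Big)dM\le\int_0^{M_*}\Big(1-\sqrt{M/M_*}\Big)dM=\frac49\nu_1^2\nu_3 .\qquad∎$$

## Appendix C. Investment Risk with Cost and Gross Exposure

The same correction appears for the linear cost of [2] under a one-sided version of the constraint in [5]. Take $\theta=a$, so that $\sum_i\theta_i|u_i|=\sum_i|w_i|$. Let $\widehat\varepsilon_N(L)$ be the minimum of $N^{-1}(\frac12u^{\rm T}Ju+b\cdot u)$ subject to the budget and to $\sum_i|w_i|\ge NL$.

**Corollary.** *Under the assumptions of Section 2 with $\theta=a$, put $L(\lambda)=-\partial_\lambda\varepsilon^{\rm RS}(\lambda)$. Then*

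$$\widehat\varepsilon_N(L(\lambda))\simeq\varepsilon^{\rm RS}(\lambda)+\lambda L(\lambda)+\frac{\kappa(\nu)}{(\alpha-1)^3}\lambda^5 .$$

*Proof.* Write $L=L(\lambda)$. Weak duality gives $\widehat\varepsilon_N(L)\ge\varepsilon_N(\lambda)+\lambda L$.

For the reverse bound, let $s$ be optimal at $\lambda$, and put $L_N=s\cdot u^s/N$. For every $\lambda'>0$,

$$\varepsilon_N(\lambda')\le\varepsilon_N(\lambda)-(\lambda'-\lambda)L_N .$$

Apply the Theorem at $\lambda$ and at $\lambda'=\lambda\pm z\lambda^{5/2}$, where $z\to0$ sufficiently slowly as $\lambda\to0$. Since $\varepsilon^{\rm RS}$ is smooth, this gives $|L_N-L|=o(\lambda^{5/2})$ with probability tending to one.

At $\lambda=0$ we have $L(0)=E|aU|>E[aU]=1$. Write $s=z'a+s_\perp$ with $s_\perp\perp a$, so that $|z'|\le1$. Then

$$s_\perp\cdot u^s\ge N(L_N-1)\ge cN.$$

Since $\|u^s\|\le C\sqrt N$, Lemma 1(1) gives $s^{\rm T}Ks\ge cN$.

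Move $u^s$ along $Ks$ until $s\cdot u=NL$. The resulting portfolio satisfies both constraints. Its risk with cost per asset is

$$\varepsilon_N(\lambda)+\lambda L+\frac{N(L-L_N)^2}{2s^{\rm T}Ks}=\varepsilon_N(\lambda)+\lambda L+o(\lambda^5).$$

The Theorem now gives the claim. ∎
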